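\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sI}{\mathsf{I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Backward stochastic Volterra integral equations with constant shifts
in both time variables: an exact criterion for well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In [B. Yang, T. Guo, arXiv:2501.14263] the generator of a backward stochastic
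Volterra integral equation (BSVIE, for short) may anticipate $Z(t,s)$ and
$Z(s,t)$, but only in the variable $s$. We ask in which directions of the
$(t,s)$-plane a generator may look. We let it depend on $Y(s)$ and on pointwise or
averaged values $Y(s+a)$, $Z(t+a,s+b)$, $Z(s+a,t+b)$, with bounded constant shifts
of either sign. We determine exactly which families of shifts give a unique square
integrable adapted M-solution for every horizon and every, possibly random,
Lipschitz generator. The shifts generate walks in the plane. The criterion is that
no walk leads from the origin through the half-plane $t\le s$ into the open
negative quadrant, together with a dimension-dependent condition on the terms
$Z(t,s+b)$. When it fails, existence and uniqueness each fail on all long horizons
for suitable linear generators with random coefficients. In particular, a delay in
either variable can be admissible without any smallness assumption, two admissible
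shifts can be inadmissible together, and for some explicit families the criterion
reduces to the coin problem of Frobenius.
\end{abstract}

\section{Introduction and motivation}\label{sec1}

For the backward stochastic differential equations (BSDEs, for short) of Pardoux
and Peng \cite{PP}, the two directions of time play different roles. Peng and Yang
\cite{PY} showed that a Lipschitz generator may depend on future values of the
solution, whatever the horizon and the Lipschitz constant. For generators
depending on past values, Delong and Imkeller \cite{DI} obtained well-posedness
when one of these two quantities is small, and gave counterexamples otherwise.
Both kinds of dependence are combined, again under a smallness condition, in
\cite{ZZ}.

In the BSVIEs of Yong \cite{Yong},
\begin{equation}\label{yong}
Y(t)=\varphi(t)+\int_t^T g\big(t,s,Y(s),Z(t,s),Z(s,t)\big)ds-\int_t^T Z(t,s)dW(s),
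\quad t\in[0,T],
\end{equation}
the process $Z$ has two time variables. Wen and Shi \cite{WS} proved that
well-posedness persists when the arguments
\begin{equation}\label{adv}
Y(s+\delta(s)),\qquad Z(t,s+\zeta(s)),\qquad Z(s+\zeta(s),t)
\end{equation}
are added. Yang and Guo \cite{YG} also allowed exponential averages of these
values, and applied the resulting anticipated BSVIEs to nonzero-sum games.
Dependence on future paths is further studied in \cite{WYZ}.

The variable $t$ is never shifted in (\ref{adv}), although other shifts do occur.
Hamaguchi \cite{Ham} observed that the linear adjoint equation of a delayed
Volterra control system lies outside the class of \cite{WS}. Indeed, a delay $a$
in the diffusion coefficient produces the term $Z(s+a,t+a)$, see Example
\ref{ex3}. Coulibaly and Aman \cite{CA} treated the terms $Z(t+a,s+a)$, $a\le0$,
under smallness conditions. A square carries no natural total order, so it is not
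clear whether a value such as $Z(t-2,s+1)$ belongs to the future of $(t,s)$ or to
its past. This leads to the following question.

\medskip
\emph{Which families of values $Y(s+a)$, $Z(t+a,s+b)$ and $Z(s+a,t+b)$ can be
added to the generator of (\ref{yong}) so that the equation remains well posed for
every horizon and every Lipschitz constant?}
\medskip

Call such a family \emph{admissible}. We are not aware of an earlier study of this
question. We answer it for all bounded families of constant shifts, pointwise or
averaged, and in every dimension. Regard each argument as a move from $(t,s)$ to
the point where the solution is evaluated, with $Y(u)$ placed at $(u,u)$. By
Theorems \ref{th1} and \ref{th2}, a family is admissible if and only if
\begin{itemize}
\item no sequence of moves leads from the origin, through the half-plane $t\le s$,
to a point with two negative coordinates; and
\item the terms $Z(t,s+b)$ with $b<0$ are absent, or the equation is scalar and
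the terms $Z(t,s+b)$ with $b>0$ are absent.
\end{itemize}
The second condition involves one value of $t$ at a time and only settles a
boundary case. The first is the main one. The criterion has the following
consequences.
\begin{itemize}
\item[(1)] A single term $Z(t+a,s+b)$ is admissible in all dimensions exactly when
$a>0$ or $b\ge0$. A single term $Z(s+a,t+b)$ is admissible exactly when $a\ge0$ or
$a+b\ge0$.
\item[(2)] Each of $Z(t-2,s+1)$ and $Z(t+1,s-2)$ is admissible, but the pair is
not. Hence there is no largest ``future'' of the point $(t,s)$.
\item[(3)] For a positive integer $R$, the family
\[
Z(t+3,s-6),\qquad Z(t+5,s-10),\qquad Z(s-R-\tfrac12,\,t+2R-\tfrac12)
\]
is admissible exactly when $R\in\{1,2,4,7\}$. These are the amounts that cannot be
paid with coins of values $3$ and $5$.
\end{itemize}
As in \cite{YG}, generators may be random, and our counterexamples use this. We do
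not classify deterministic generators separately, and we do not treat
time-dependent shifts.

The proofs in \cite{WS,YG,Yong} use an exponential weight or a backward induction
over the square. Both require an order in which the equation can be solved. In the
admissible cases of (3), no function $(1-\theta)t+\theta s$ with $\theta\in[0,1]$
provides one. We instead bound the solution by products of the integration times
available along chains of moves, and show that these products decay faster than
exponentially. For the converse, we build a nonzero solution of a homogeneous
equation along a shortest forbidden walk. The picture of time functions and closed
causal curves is borrowed from relativity \cite{Haw}. We also use the classical
method of continuation and, in the scalar boundary case, a change of measure of
the kind applied to linear delayed BSDEs in \cite[Section 4]{DI}.

Section \ref{sec2} fixes the setting and states the two conditions precisely.
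Their sufficiency is proved in Section \ref{sec3} and their necessity in Section
\ref{sec4}. Section \ref{sec5} gives explicit criteria, the examples above, and a
duality principle for equations with average delay.

\section{Preliminaries}\label{sec2}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration
$\mathbb F=\{\F_t\}$. We write $\E_s=\E[\,\cdot\,|\F_s]$, denote the norm of
$L^2(\Omega)$ by $\|\cdot\|_2$, and put $\sgn x=x/|x|$ for vectors and matrices,
with $0/0=0$. Conditional expectations and martingale integrands that depend on
parameters are taken in jointly measurable versions. For $T>0$ let
$\Delta=\{(t,s):0\le t\le s\le T\}$. We use the following Hilbert spaces, whose
$L^2$-norms are all denoted by $\|\cdot\|$:
\begin{itemize}
\item $L^2_{\F_T}(0,T;\R^n)$ consists of the square integrable processes $U$ such
that every $U(t)$ is $\F_T$-measurable;
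\item $\G=L^2_{\mathbb F}(\Delta;\R^n)$ consists of the square integrable fields
$G$ on $\Delta$ with $G(t,\cdot)$ adapted;
\item $\HH=L^2_{\mathbb F}(0,T;\R^n)\times
L^2(0,T;L^2_{\mathbb F}(0,T;\R^{n\times m}))$ consists of the square integrable
pairs $(Y,Z)$ with $Y$ and $Z(t,\cdot)$ adapted. They are extended by zero outside
$[0,T]$ and $[0,T]^2$.
\end{itemize}

\begin{definition}\label{def1}
A \emph{shift system} is a triple $(\kappa,\mu,\nu)$ of finite nonnegative Borel
measures with compact support on $\R$, $\R^2$, $\R^2$, such that
$\kappa(\{0\})>0$. For $(Y,Z)\in\HH$ and $(t,s)\in\Delta$ put
\begin{equation}\label{gauge}
\begin{aligned}
\N(Y,Z)(t,s)=\E_s\Big[&\int|Y(s+a)|\,\kappa(da)+\int|Z(t+a,s+b)|\,\mu(da,db)\\
&+\int|Z(s+a,t+b)|\,\nu(da,db)\Big].
\end{aligned}
\end{equation}
A \emph{generator} is a map $g:\HH\to\G$ such that, for some $L>0$ and all
$(Y,Z),(Y',Z')\in\HH$,
\begin{equation}\label{lip}
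|g(Y,Z)-g(Y',Z')|\le L\,\N(Y-Y',Z-Z')\quad\text{a.e. on }\Omega\times\Delta .
\end{equation}
\end{definition}

By Minkowski's inequality, $\|\N(Y,Z)\|\le C\|(Y,Z)\|$. Atoms of the measures
correspond to pointwise arguments, and $\kappa(\{0\})>0$ says that dependence on
$Y(s)$ is allowed. For $\varphi\in L^2_{\F_T}(0,T;\R^n)$ we study the shifted
BSVIE
\begin{equation}\label{eq}
Y(t)=\varphi(t)+\int_t^T g(Y,Z)(t,s)\,ds-\int_t^T Z(t,s)dW(s),\quad t\in[0,T].
\end{equation}

\begin{definition}[\cite{Yong}]
A pair $(Y,Z)\in\HH$ is an \emph{adapted M-solution} of (\ref{eq}) if, for a.e.
$t$, equation (\ref{eq}) holds and $Y(t)=\E Y(t)+\int_0^tZ(t,s)dW(s)$.
\end{definition}

\begin{remark}
Prescribed square integrable values of $(Y,Z)$ outside $[0,T]$ and $[0,T]^2$ can
be absorbed into $g$ without affecting (\ref{lip}). The equation of \cite{YG} with
constant advances corresponds to measures carried by $[0,\delta]$,
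$\{0\}\times[0,\zeta]$ and $[0,\zeta]\times\{0\}$, once the integral of $g(0,0)$
is moved into $\varphi$.
\end{remark}

For $U\in L^2_{\F_T}(0,T;\R^n)$ define $\sS U=(Y,Z)\in\HH$ by
\[
Y(t)=\E_tU(t),\qquad U(t)=\E U(t)+\int_0^TZ(t,r)dW(r).
\]
For $G\in\G$ put $\sI G(t)=\int_t^TG(t,s)ds$ and $\N G=\N(\sS\sI G)$. The linear
maps $\sS$ and $\sI$ are bounded. The relations $G=g(Y,Z)$ and
$(Y,Z)=\sS(\varphi+\sI G)$ give a bijection between the adapted M-solutions of
(\ref{eq}) and the fixed points of the Lipschitz map
\[
\Pi:\G\to\G,\qquad \Pi G=g\big(\sS(\varphi+\sI G)\big).
\]

\begin{definition}\label{def3}
A \emph{move} is one of the following maps $\Phi:\R^2\to\R^2$:
\[
\begin{array}{lll}
\text{diagonal:}&\Phi(t,s)=(s+a,s+a),& a\in\supp\kappa,\\
\text{direct:}&\Phi(t,s)=(t+a,s+b),& (a,b)\in\supp\mu,\\
\text{transposed:}&\Phi(t,s)=(s+a,t+b),& (a,b)\in\supp\nu.
\end{array}
\]
A \emph{walk} is a sequence $q_0=(0,0)$, $q_j=\Phi_j(q_{j-1})$, $1\le j\le N$,
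where the $\Phi_j$ are moves and $q_0,\dots,q_{N-1}$ lie in the half-plane
$\{t\le s\}$. It is \emph{retrograde} if $q_N\in(-\infty,0)^2$.
\end{definition}

Let $\mu_0(db)=\mu(\{0\}\times db)$. Our two conditions are the following.
\begin{itemize}
\item[(C1)] There is no retrograde walk.
\item[(C2)] Either $\mu_0((-\infty,0))=0$, or $n=1$ and $\mu_0((0,\infty))=0$.
\end{itemize}

\section{Well-posedness of shifted BSVIEs}\label{sec3}

If $(Y,Z)=\sS\sI G$, then $Z(t,r)$ depends only on the values $G(t,s)$ with
$s\ge t\vee r$. We therefore introduce the projection $\pi(t,r)=(t,t\vee r)$, and
begin with the geometric consequences of (C1). Note that $\pi$ and all moves
commute with translations along the diagonal.

\begin{lemma}\label{lem1}
Assume (C1).
\begin{itemize}
\item[(a)] If $q_0=(u,u)$ and $q_j=\pi\Phi_j(q_{j-1})$ for some moves $\Phi_j$,
then the second coordinate of every $q_j$ is at least $u$.
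\item[(b)] The convex hull of $\supp\mu$ does not meet $(-\infty,0)^2$.
\item[(c)] At least one of the following holds:
\begin{itemize}
\item[(I)] there is $\theta\in(0,1]$ such that $(1-\theta)a+\theta b\ge0$ on
$\supp\mu$;
\item[(II)] $a\ge0$ on each of $\supp\kappa$, $\supp\mu$ and $\supp\nu$.
\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use induction on $j$. Let $i<j$ be the last index for which $q_i=(u',u')$
is on the diagonal, so that $u'\ge u$. The projection does not act at the indices
strictly between $i$ and $j$. Hence $q_i,\dots,q_{j-1},\Phi_j(q_{j-1})$ is a walk
translated by $q_i$. By (C1), the larger coordinate of $\Phi_j(q_{j-1})$ is at
least $u'$, and it is the second coordinate of $q_j$.

(b) Otherwise some rational convex combination lies in $(-\infty,0)^2$, so some
finite list of direct shifts has a sum with two negative coordinates. Repeat this
list periodically, and let $(A_j,B_j)$ be the partial sums. Then
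$A_j\le C-\varepsilon j$ and $B_k-B_j\le C-\varepsilon(k-j)$ for some
$C,\varepsilon>0$ and all $j\le k$. Starting from $q_0=(0,0)$, the second
coordinate of $q_k$ is
\[
\max_{0\le j\le k}(A_j+B_k-B_j)\le 2C-\varepsilon k,
\]
which contradicts (a).

(c) By (b) and separation, there is $\theta\in[0,1]$ with
$(1-\theta)a+\theta b\ge0$ on $\supp\mu$. Suppose (I) fails. Then $a\ge0$ on
$\supp\mu$, and for every $\varepsilon>0$ there is $(a',b')\in\supp\mu$ with
$b'<0$ and $0\le a'\le\varepsilon|b'|$. Take $(a,b)\in\supp\nu$ and put
$x=(b-a)^+$. Starting from the origin, make this transposed move and then
$j=\lceil x/|b'|\rceil$ direct moves $(a',b')$, projecting each time. We arrive at
$(a+ja',a+ja')$, so (a) gives
\[
0\le a+ja'\le a+\varepsilon(x+|b'|).
\]
Since $\supp\mu$ is bounded, $a\ge0$. Finally, a diagonal move with $a<0$ would
itself be a retrograde walk.
\end{proof}

Our aim is the following a priori estimate, for each fixed $T$.
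\begin{itemize}
\item[(E)] For every $L>0$ there is $C$ such that $\|G\|\le C\|F\|$ whenever
$G\in\G$, $0\le F\in L^2_{\mathbb F}(\Delta;\R)$ and $|G|\le F+L\,\N G$ a.e.
\end{itemize}
A \emph{chain} of length $k$ is a sequence $p_0,\dots,p_k\in\Delta$ such that
\begin{equation}\label{chain}
p_j=\pi\Phi_j(p_{j-1})+(0,e_j),\qquad e_j\ge0,
\end{equation}
for some moves $\Phi_j$. We call the numbers $e_j\in[0,T]$ its \emph{slacks}. Let
$P_k$ be the supremum of $e_1\cdots e_k$ over all chains of length $k$, and let
$P_0=1$.

\begin{lemma}\label{lem2}
If $P_k^{1/k}\to0$, then (E) holds.
\end{lemma}

\begin{proof}
Let $w_0=1_\Delta$. Let $w_k(p)$ be the supremum of $(e_1\cdots e_k)^{1/2}$ over
the chains ending at $p$, and zero if there are none. By compactness $w_k$ is
upper semicontinuous, hence measurable. We claim that
\begin{equation}\label{weight}
\E\iint w_k|\N G|^2\le C_0\,\E\iint w_{k+1}|G|^2,\qquad
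C_0=2\sqrt T\,(1\vee T)M^2,
\end{equation}
where $M$ is the sum of the masses of $\kappa$, $\mu$ and $\nu$.

Let $(Y,Z)=\sS\sI G$, and write $G(t,s)=\E G(t,s)+\int_0^s\gamma(t,s,r)dW(r)$. The
stochastic Fubini theorem gives $Z(t,r)=\int_{t\vee r}^T\gamma(t,s,r)ds$. By the
Cauchy--Schwarz inequality,
\begin{align*}
|Z(t,r)|^2&\le2\sqrt T\int_{t\vee r}^T(s-t\vee r)^{1/2}|\gamma(t,s,r)|^2ds,\\
\E|Y(u)|^2&\le2\sqrt T\int_u^T(s-u)^{1/2}\,\E|G(u,s)|^2ds .
\end{align*}
A direct or transposed move $\Phi$ is a bijection preserving Lebesgue measure.
Extending a chain by one point shows that
\[
(s-t\vee r)^{1/2}\,w_k(\Phi^{-1}(t,r))\le w_{k+1}(t,s),\qquad
(t,r)\in[0,T]^2,\ t\vee r\le s\le T.
\]
Since $\E\int_0^s|\gamma(t,s,r)|^2dr\le\E|G(t,s)|^2$, we obtain
\[
\E\iint w_k|Z\circ\Phi|^2=\E\iint(w_k\circ\Phi^{-1})|Z|^2
\le2\sqrt T\,\E\iint w_{k+1}|G|^2 .
\]
For a diagonal move we have $(s-u)^{1/2}w_k(t,u-a)\le w_{k+1}(u,s)$ for all $t$
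and $(u,s)\in\Delta$. Hence
\[
\E\iint w_k(t,s)|Y(s+a)|^2dsdt\le2T^{3/2}\,\E\iint w_{k+1}|G|^2 .
\]
Now (\ref{weight}) follows from Jensen's inequality and integration over the
shifts.

Suppose $|G|\le F+L\N G$, and put $x_k=\E\iint w_k|G|^2$. Then
\[
x_k\le2P_k^{1/2}\|F\|^2+2L^2C_0\,x_{k+1},\qquad x_k\le P_k^{1/2}\|G\|^2 .
\]
Iterating and using $P_k^{1/k}\to0$, we get
$\|G\|^2\le2\|F\|^2\sum_{k\ge0}(2L^2C_0)^kP_k^{1/2}$, and the series converges.
\end{proof}

We now prove the main result of this section.

\begin{theorem}\label{th1}
Let the shift system satisfy (C1) and (C2). For every $T>0$, every generator $g$
and every $\varphi\in L^2_{\F_T}(0,T;\R^n)$, BSVIE (\ref{eq}) has a unique adapted
M-solution. If $(Y_i,Z_i)$ corresponds to $(\varphi_i,g_i)$, $i=1,2$, and both
generators satisfy (\ref{lip}) with constant $L$, then
\begin{equation}\label{stab}
\|(Y_1-Y_2,Z_1-Z_2)\|\le C\big(\|\varphi_1-\varphi_2\|
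+\|g_1(Y_1,Z_1)-g_2(Y_1,Z_1)\|\big),
\end{equation}
where $C$ depends only on $T$, $L$ and the shift system.
\end{theorem}

\begin{proof}
The first step reduces the theorem to (E). The other three prove (E) in the two
cases of Lemma \ref{lem1}(c).

\medskip
\emph{Step 1: (E) implies the theorem.} For $\lambda\in[0,1]$ let
$\Psi_\lambda G=G-\lambda\Pi G$. By (\ref{lip}),
\[
|G-G'|\le|\Psi_\lambda G-\Psi_\lambda G'|+L\,\N(G-G').
\]
So (E) gives $\|G-G'\|\le C\|\Psi_\lambda G-\Psi_\lambda G'\|$, uniformly in
$\lambda$. If $\Psi_\lambda$ is onto, the equation $\Psi_{\lambda'}G=F$ can be
written as $G=\Psi_\lambda^{-1}(F+(\lambda'-\lambda)\Pi G)$. The right side is a
contraction in $G$ when $|\lambda'-\lambda|\,C\,\mathrm{Lip}(\Pi)<1$. Starting
from the identity $\Psi_0$, we find in finitely many steps that $\Psi_1$ is
bijective. Thus $\Pi$ has exactly one fixed point. For $G_i=g_i(Y_i,Z_i)$ we have
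\[
|G_1-G_2|\le|g_1(Y_1,Z_1)-g_2(Y_1,Z_1)|+L\,\N(\sS(\varphi_1-\varphi_2))
+L\,\N(G_1-G_2),
\]
and (\ref{stab}) follows from (E).

\medskip
\emph{Step 2: case (I).} We verify the hypothesis of Lemma \ref{lem2}. Consider a
chain of length $k$ in which exactly $l$ moves are not direct. We derive two
bounds, one for small $l$ and one for large $l$.

The function $\tau(t,s)=(1-\theta)t+\theta s$ takes values in $[0,T]$ on $\Delta$,
and $\tau(p_j)\ge\tau(p_{j-1})+\theta e_j$ if $\Phi_j$ is direct. So the slacks in
a run of consecutive direct moves sum to at most $T/\theta$. There are at most
$l+1$ runs, whence $\sum e_j\le(2l+1)T/\theta$ and
\begin{equation}\label{few}
(e_1\cdots e_k)^{1/k}\le\frac{(2l+1)T}{\theta k}.
\end{equation}

Next we compare the chain with the orbit that makes the same moves without slack.
Let $t_0$ be the first coordinate of $p_0$, and put
\[
q_0=(t_0,t_0),\quad q_j=\pi\Phi_j(q_{j-1}),\quad (u_j,v_j)=p_j-q_j,\quad
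d_j=u_j\wedge v_j .
\]
Both coordinates of $\Phi_j(p_{j-1})-\Phi_j(q_{j-1})$ belong to
$\{u_{j-1},v_{j-1}\}$. Therefore
\[
u_j\ge d_{j-1},\qquad v_j\ge d_{j-1}+e_j .
\]
Hence $0=d_0\le d_1\le\dots\le d_k$, and $d_k\le v_k\le T$ by Lemma
\ref{lem1}(a). If $j\ge2$ and $\Phi_j$ is not direct, then
$u_j=v_{j-1}\ge d_{j-2}+e_{j-1}$, and so
\[
d_j-d_{j-2}\ge e_{j-1}\wedge e_j .
\]
At least $l'=\lfloor l/2\rfloor$ of these indices $j$ have the same parity.
Summing over them, we find $l'$ slacks with distinct indices whose sum is at most
$T$. For $l'\ge1$ this gives
\begin{equation}\label{many}
(e_1\cdots e_k)^{1/k}\le T\,(l')^{-l'/k}.
\end{equation}
Fix $\varepsilon>0$. Use (\ref{few}) if $l\le\varepsilon k$, and (\ref{many})
otherwise. For large $k$ we get
\[
P_k^{1/k}\le T\max\big\{3\varepsilon/\theta,\ (\varepsilon k/3)^{-\varepsilon/3}\big\}.
\]
Hence $P_k^{1/k}\to0$.

\medskip
\emph{Step 3: case (II), an estimate for fixed $t$.} Let $|G|\le F+L\N G$,
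$U=\sI G$ and $(Y,Z)=\sS U$. Write the assumption as
\[
|G(t,s)|\le F_1(t,s)+L\,\E_s\int|Z(t,s+b)|\,\mu_0(db),
\]
where $F_1$ collects $F$ and the remaining terms of $L\N G$. Fix $t$ outside a
null set, and put
\[
z(r)=\|Z(t,r)\|_2,\qquad f=\int_t^T\|F_1(t,s)\|_2\,ds,\qquad L_0=L\mu_0(\R).
\]
We claim that
\begin{equation}\label{row}
\|U(t)\|_2\le Cf,
\end{equation}
with $C$ depending only on $L_0$ and $T$. Since $\|U(t)\|_2\le f+L_0\int_0^Tz$, it
suffices to show that $\int_0^Tz\le Cf$.

If $\mu_0((-\infty,0))=0$, then for $r\in[0,T]$,
\begin{equation}\label{back}
\Big(\int_r^Tz^2\Big)^{1/2}=\|U(t)-\E_rU(t)\|_2
\le\int_{t\vee r}^T\|G(t,s)\|_2\,ds\le f+L_0\int_r^Tz .
\end{equation}
For $L_0\sqrt\ell\le1/2$, the Cauchy--Schwarz inequality on $[r,r+\ell]$ turns
this into $\int_r^Tz\le2\sqrt\ell f+2\int_{r+\ell}^Tz$. Finitely many iterations
prove the claim.

Otherwise, by (C2), $n=1$ and $\mu_0$ is carried by $(-\infty,0]$. Then
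\[
|U(t)|\le\xi+L_0A(T),\qquad \xi=\int_t^TF_1(t,s)ds,\quad A(r)=\int_0^r|Z(t,u)|du .
\]
For either sign, let $\mathbb Q^\pm$ have as its density the stochastic
exponential of $\pm L_0\int\sgn Z(t,u)dW(u)$. By Girsanov's theorem,
$r\mapsto\pm\E_rU(t)-L_0A(r)$ is a local martingale under $\mathbb Q^\pm$. It is a
martingale, because the density and $(\int_0^T|Z(t,u)|^2du)^{1/2}$ both lie in
$L^2(\Omega)$. Its terminal value is at most $\xi$. The conditional
Cauchy--Schwarz inequality gives
\[
|\E_rU(t)|\le e^{L_0^2T/2}(\E_r\xi^2)^{1/2}+L_0A(r).
\]
Consequently $(\int_0^rz^2)^{1/2}\le e^{L_0^2T/2}f+L_0\int_0^rz$. This has the
form (\ref{back}) with time reversed, and the same iteration proves (\ref{row}).

\medskip
\emph{Step 4: case (II), conclusion.} Put $\rho(t)=\|U(t)\|_2$, extended by zero,
so that $\|Y(t)\|_2\le\rho(t)$ and $\int\|Z(t,r)\|_2^2dr\le\rho(t)^2$. For
$\beta>0$ let $|\cdot|_\beta$ be the norm of $L^2([0,T],e^{2\beta t}dt)$. For
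$a\ge0$ and any $b$,
\begin{align*}
\int_t^T\|Y(s+a)\|_2\,ds&\le\int_t^T\rho(s)ds,\\
\int_t^T\|Z(t+a,s+b)\|_2\,ds&\le\sqrt T\,\rho(t+a),\\
e^{2\beta t}\Big(\int_t^T\|Z(s+a,t+b)\|_2\,ds\Big)^2
&\le\frac1{2\beta}\int_t^Te^{2\beta s}\|Z(s+a,t+b)\|_2^2\,ds .
\end{align*}
Insert these bounds in (\ref{row}), using Young's inequality for the first and
Fubini's theorem for the third. We obtain, with $C$ independent of $\beta$,
\[
|\rho|_\beta\le Ce^{\beta T}\|F\|
+C\Big(\frac1\beta+\int_{\{a>0\}}e^{-\beta a}\mu(da,db)+\frac1{\sqrt\beta}\Big)
|\rho|_\beta .
\]
The bracket tends to zero as $\beta\to\infty$. Hence $\|U\|\le C\|F\|$, and (E)
follows from $\|G\|\le\|F\|+C\|U\|$.
\end{proof}

\section{Ill-posedness of shifted BSVIEs}\label{sec4}

In this section we show that neither condition of Theorem \ref{th1} can be
weakened.

\begin{theorem}\label{th2}
Let the shift system violate (C1) or (C2). Then for every sufficiently large $T$:
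\begin{itemize}
\item[(a)] there is a linear generator for which (\ref{eq}) with $\varphi=0$ has
infinitely many adapted M-solutions;
\item[(b)] there are a linear generator and $\varphi\in L^2_{\F_T}(0,T;\R^n)$ for
which (\ref{eq}) has no adapted M-solution.
\end{itemize}
\end{theorem}

Call $G\in\G$ \emph{self-sustaining} if $G\ne0$ and $|G|\le L\,\N G$ for some
constant $L$. Theorem \ref{th2} follows from the next lemma together with
Propositions \ref{pro1} and \ref{pro2}.

\begin{lemma}\label{lem3}
If a self-sustaining field exists for the horizon $T$, then assertions (a) and (b)
of Theorem \ref{th2} hold for this $T$.
\end{lemma}

\begin{proof}
Let $G^*$ be self-sustaining and $(Y^*,Z^*)=\sS\sI G^*$. This pair is nonzero,
because $\N G^*\ne0$. Define $\mathcal L(Y,Z)$ by the right side of (\ref{gauge}),
with $|Y|$ and $|Z|$ replaced by $\langle\sgn Y^*,Y\rangle$ and
$\langle\sgn Z^*,Z\rangle$. Then
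\[
g(Y,Z)=\frac{G^*}{\N G^*}\,\mathcal L(Y,Z)
\]
is a linear generator and $g(Y^*,Z^*)=G^*$. So every multiple of $(Y^*,Z^*)$
solves (\ref{eq}) with $\varphi=0$, which proves (a).

The bounded operator $A=g\circ\sS\sI$ on $\G$ has eigenvalue $1$. Let
$\lambda_*\in(0,1]$ be the least positive number for which $1-\lambda_*A$ is not
invertible. Suppose this operator were onto. It would then have a bounded right
inverse $R$, and for $\lambda$ slightly below $\lambda_*$ both $(1-\lambda A)R$
and $1-\lambda A$ would be invertible. So $R$, and hence $1-\lambda_*A$, would be
invertible, a contradiction. Choose $F$ outside the range of $1-\lambda_*A$. If
$(Y,Z)$ solved (\ref{eq}) with generator $\lambda_*g$ and $\varphi=\sI F$, then
$G=F+\lambda_*g(Y,Z)$ would satisfy $G-\lambda_*AG=F$. This proves (b).
\end{proof}

\begin{lemma}\label{lem4}
Suppose $\supp\kappa\subset[0,\infty)$, and let $q_j=(\bar t_j,\bar s_j)$,
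$0\le j\le N$, be a retrograde walk of minimal length. Then its points are
distinct, none of its moves is diagonal, and
\[
\bar t_j<\bar s_j,\qquad \bar s_j\ge0,\qquad 0<j<N .
\]
\end{lemma}

\begin{proof}
A repeated point would allow us to shorten the walk. Let $0<j<N$. If $\bar s_j<0$,
the walk could stop at $q_j$. If $\bar t_j=\bar s_j\ge0$, the part after $q_j$,
translated by $-q_j$, would be a shorter retrograde walk. A diagonal move can
therefore only be the last one, and it would end at a point whose coordinates are
at least $\bar s_{N-1}\ge0$.
\end{proof}

In the constructions below, $B$ is the first component of $W$. Unused components
of $\R^n$ are set to zero.

\begin{proposition}\label{pro1}
If (C1) fails, a scalar self-sustaining field exists for all large $T$.
\end{proposition}

\begin{proof}
Suppose first that $k_0=\kappa((-\infty,-\ell])>0$ for some $\ell>0$. As in
\cite[Section 3]{DI}, a deterministic example suffices. For
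\[
G(t,s)=1_{[0,\ell]}(t)\int_{(-\infty,-\ell]}1_{[0,\ell]}(s+a)\,\kappa(da)
\]
and large $T$ we have $Y=\ell k_01_{[0,\ell]}$, so $|G|\le\N G/(\ell k_0)$.

We may thus take a walk as in Lemma \ref{lem4}. We shall place a piece of $Z$ near
each of $q_N,\dots,q_1$ and a piece of $Y$ near $q_0$. Each piece is used to
generate the next, and the piece of $Y$ regenerates the one at $q_N$. The letter
$c$ denotes positive deterministic constants.

\medskip
\emph{Step 1: separating the times.} All distances are in the maximum norm. Let
$Q_j$, $j\ge1$, be the closed square of radius $\varepsilon$ about $q_j$, and let
$Q_0=[-\varepsilon,\varepsilon]\times(-\infty,\varepsilon]$. By Lemma \ref{lem4}
we can choose $\varepsilon>0$ so that $Q_0,\dots,Q_N$ are disjoint,
$Q_j\subset\{t<s\}$ for $0<j<N$, and $Q_N\subset(-\infty,-\varepsilon)^2$. Relabel
the time interval as $[-T/2,T/2]$, with $T$ so large that it contains the
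$\varepsilon$-neighbourhoods of all coordinates of the walk.

For $e_0,\dots,e_{N-1}>0$ with $\sum e_j<\varepsilon/2$, define
\[
(t_0,r_0)=(0,0),\qquad s_j=r_j+e_j,\qquad (t_{j+1},r_{j+1})=\Phi_{j+1}(t_j,s_j).
\]
Divide the indices $0,\dots,N$ into two classes according to the parity of the
number of transposed moves among $\Phi_1,\dots,\Phi_j$. Then
$r_j=\bar s_j+\sum_{i\in S_j}e_i$, where $S_j$ consists of the $i<j$ in the class
of $j$. The sets $S_1,\dots,S_N$ are distinct. Indeed, if $j<l$ are in the same
class, then $j\in S_l\setminus S_j$; if they are not, exactly one of $S_j,S_l$
contains $0$. So we can choose the $e_j$ to make $r_1,\dots,r_N$ distinct. Finally
take $\eta>0$ such that $2(N+2)\eta<\min e_j$ and the intervals
\[
I_j=[r_j^-,r_j^+]=[r_j-\eta,r_j+\eta],\qquad 1\le j\le N,
\]
are disjoint. Put $J=[-(N+1)\eta,(N+1)\eta]$.

\medskip
\emph{Step 2: the pieces of $Z$.} Let
\[
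\zeta_j(t,r)=1_{I_j}(r)\,e^{-(r_j^+-r)/2}\cos\big(t+B(r)-B(r_j^-)\big).
\]
By It\^o's formula,
\[
\chi_j(t):=\int\zeta_j(t,r)dB(r)=\sin\big(t+B(r_j^+)-B(r_j^-)\big)-e^{-\eta}\sin t,
\]
so $|\chi_j|\le2$. Let $\sigma_j$ be the restriction of $\mu$ or $\nu$, according
to the type of $\Phi_j$, to the shifts within distance $\eta$ of the shift of
$\Phi_j$. It has mass $|\sigma_j|>0$, and we also view it as a measure on moves.
Starting from $R_N=1_{[t_N-\eta,t_N+\eta]}$, define for $j=N,\dots,1$
\begin{align*}
Z_j(t,r)&=R_j(t)\zeta_j(t,r),&
H_{j-1}(t,s)&=\int|Z_j(\Phi(t,s))|\,\sigma_j(d\Phi),\\
\Theta_{j-1}(t)&=\int H_{j-1}(t,s)ds,&
R_{j-1}(t)&=\E_{r_{j-1}^-}\Theta_{j-1}(t)\quad(j\ge2).
\end{align*}
All these fields are bounded. Since the moves are isometries, $Z_j$ and $H_j$ are
supported within distance $(N-j+1)\eta$ of $(t_j,r_j)$ and $(t_j,s_j)$,
respectively. In particular both are supported in $Q_j$, the support of $H_j$ lies
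in $\{t<s\}$ and, for $j\ge1$, in $\{s>r_j^+\}$, and $\Theta_0$ vanishes off $J$.
Moreover, $H_j$ depends only on the increments of $B$ within
$I_{j+1},\dots,I_N$. This follows by induction, because every $\E_u$ preserves
that property.

We claim that almost surely, for $1\le j\le N$,
\begin{equation}\label{mass}
\int R_j(t)dt\ge c,\qquad \int|Z_j(t,r)|dt\ge c\ \ (r\in I_j),\qquad
\int\Theta_{j-1}(t)dt\ge c .
\end{equation}
The first bound holds for $j=N$. It implies the second: $R_j$ is nonnegative and
bounded with bounded support, and in a bounded interval the measure of
$\{t:|\cos(t+x)|<\varepsilon'\}$ tends to zero with $\varepsilon'$, uniformly in
$x$. The second implies the third, since $\int\Theta_{j-1}=|\sigma_j|\iint|Z_j|$.
Conditioning the third gives the first for $j-1$.

\medskip
\emph{Step 3: the piece of $Y$.} Put $y(t)=\E_t\Theta_0(t)\ge0$. We show that, for
some constant $c_*>0$,
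\begin{equation}\label{ymass}
\int_Jy(t)dt\ge c_*\quad\text{a.s.}
\end{equation}
This needs an argument, because the conditioning time varies with $t$.

Let $k$ be the index of the first transposed move, or $k=N$ if there is none. If
$\Phi_k$ is transposed, then (\ref{mass}) gives
\[
\Theta_{k-1}(t)\ge f(t):=c\,\sigma_k\{(a,b):t+b\in I_k\}.
\]
If there is no transposed move, put $f=\Theta_{N-1}$. In both cases
$0\le f\le\Theta_{k-1}$, the function $f$ is $\F_{-\varepsilon}$-measurable, and
$\int f\ge c$ a.s.

Let $1\le j<k$. Then $\Phi_j$ is direct and $0\in S_j$. Since $\bar s_j\ge0$, we
have $r_j\ge e_0$, so $I_j$ lies to the right of $J$. For $r\in[r_j,r_j^+]$, the
inequality $|\cos|\ge\cos^2$ gives
$\E_{r_j^-}|\zeta_j(t,r)|\ge e^{-\eta}(1-e^{-2\eta})/2$. Hence, for $u\in J$ and
all $t$,
\[
\E_u\Theta_{j-1}(t)\ge c\int\E_uR_j(t+a)\,\sigma_j(da,db)
=c\int\E_u\Theta_j(t+a)\,\sigma_j(da,db).
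\]
Iteration yields $\E_u\Theta_0(t)\ge\int f(t+a)\sigma(da)$ for a deterministic
nonzero finite measure $\sigma$. The right side does not depend on $u$, and it
vanishes for $t\notin J$ because $\Theta_0$ does. Taking $u=t\in J$ and
integrating gives (\ref{ymass}).

\medskip
\emph{Step 4: closing the cycle.} Define $G=G_0+\dots+G_N$, where
\begin{align*}
G_0(t,s)&=\E_sH_0(t,s),\qquad G_j(t,s)=\chi_j(t)\,\E_sH_j(t,s)\quad(0<j<N),\\
G_N(t,s)&=c_*^{-1}R_N(t)\chi_N(t)\,y(s)\,1_{\{\int_{\inf J}^sy\le c_*\}}.
\end{align*}
By the support properties in Step 2 and the position of $Q_N$, these fields are
adapted and supported in $\{t<s\}$. Let $U_j=\sI G_j$. We identify the martingale
integrand of each $U_j$.

By (\ref{ymass}), $U_N=R_N\chi_N$. Its integrand is $Z_N$, and $U_N(t)=0$ for
$t\in J$.

For $0<j<N$ we have $U_j=\chi_jV_j$, with $V_j(t)=\int\E_sH_j(t,s)ds$. The
variable $V_j(t)$ depends only on increments of $B$ within intervals disjoint from
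$I_j$. Therefore $\E_{r_j^+}V_j=\E_{r_j^-}V_j=R_j$, and
\[
\E_{r_j^+}U_j(t)=R_j(t)\chi_j(t)=\int Z_j(t,r)dB(r).
\]
Also, $U_j(t)$ is $\F_{\bar s_j+\varepsilon}$-measurable and vanishes for
$|t-\bar t_j|>\varepsilon$. So the integrand of $U_j$ equals $Z_j$ for
$r\le r_j^+$ and vanishes off $Q_j$. As $Q_j\subset\{t<s\}$, we also have
$\E_tU_j(t)=0$.

Finally, the integrand of $U_0$ vanishes off $Q_0$, and $\E_tU_0(t)=y(t)$.

The sets $Q_j$ are disjoint. Hence $(Y,Z)=\sS\sI G$ satisfies $Y=y$ on $J$ and
$|Z|\ge|Z_j|$ for every $j$. It follows that $G\ne0$ and
\[
|G_j|\le2\,\N G\quad(j<N),\qquad |G_N|\le\frac{2}{c_*\,\kappa(\{0\})}\,\N G .
\]
Thus $G$ is self-sustaining.
\end{proof}

\begin{proposition}\label{pro2}
If (C2) fails, a self-sustaining field exists for all large $T$.
\end{proposition}

\begin{proof}
Relabel the time interval as $[-1,T-1]$, and subtract $B(0)$ from $B$. It suffices
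to find bounded adapted processes $\gamma$ and $z\ne0$, supported in a bounded
subinterval of $[0,\infty)$, such that
\begin{equation}\label{one}
\int\gamma(s)ds=\mathrm{const}+\int z(s)dB(s),\qquad
|\gamma(s)|\le L\,\E_s\int|z(s+b)|\,\mu_0(db).
\end{equation}
Indeed, $G(t,s)=1_{[-1,0]}(t)\gamma(s)$ is then self-sustaining.

Choose $\ell\in(0,1/2]$ such that $M_-=\mu_0((-\infty,-2\ell])>0$ and, if $n=1$,
also $M_+=\mu_0([\ell,\infty))>0$. Put $I_j=[j\ell,(j+1)\ell)$ and
\[
D_j(s)=\frac1{M_-}\int_{(-\infty,-2\ell]}|z(s+b)|\,1_{I_j}(s+b)\,\mu_0(db).
\]
Then $D_j(s)=0$ for $s<(j+2)\ell$, and $\int D_j=\int_{I_j}|z|$.

\medskip
\emph{The case $n\ge2$.} Identify $\R^2$ with $\mathbb C$, and let
$z(r)=\mathrm i\,e^{\mathrm iB(r)-(\ell-r)/2}1_{I_0}(r)$. Then
$e^{\mathrm iB(\ell)}=e^{-\ell/2}+\int z\,dB$, and $\int|z|$ is a positive
constant. So $\gamma=e^{\mathrm iB(\ell)}D_0/\int|z|$ satisfies (\ref{one}).

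\medskip
\emph{The case $n=1$.} For an interval $H$ of length $|H|\le1/2$, let $\tau_H$ be
the first time in $H$ at which $|B-B(\inf H)|=1$, or $\sup H$ if there is none.
Put
\[
\chi_H=B(\tau_H)-B(\inf H),\qquad \xi_H=(\tau_H-\inf H)/|H| .
\]
Then $|\chi_H|\le1$ and $0<\xi_H\le1$. By Doob's inequality,
$\mathbb P(\xi_H<1)\le|H|\le1/2$.

Split $(0,\ell)$ into the intervals $H_k=[2^{-k-1}\ell,2^{-k}\ell)$, $k\ge0$, and
set
\[
x_k=7^{-k}\prod_{j\ge k}\frac{1+6\xi_{H_j}}7 .
\]
By the Borel--Cantelli lemma, $0<x_k\le7^{-k}$ a.s. Moreover
$x_k=(1+6\xi_{H_k})x_{k+1}$, and $x_{k+1}$ is known at time $\inf H_k$. Let
$z=6x_{k+1}/|H_k|$ on $[\inf H_k,\tau_{H_k})$ and $z=0$ on the rest of $H_k$. Then
$\int_{H_k}z=x_k-x_{k+1}$, so $\int_{I_0}z=x_0$. The variables
$V_k=\int_{H_k}z\,dB$ satisfy $|V_k|\le6x_k/|H_k|$.

Take an integer $p$ with $p\ell\ge\max\supp\mu_0$. For $j=1,\dots,p$ in turn, let
$z=\int_{I_{j-1}}z$ on $[j\ell,\tau_{I_j})$, and let $z=0$ elsewhere outside
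$I_0$. By independence of increments, $\E_\ell z(r)\ge(\ell/2)^px_0$ for
$\ell\le r<(p+1)\ell$. Therefore
\begin{equation}\label{budget}
\E_s\int|z(s+b)|\,\mu_0(db)\ge M_+(\ell/2)^p\,\E_sx_0,\qquad 0<s<\ell .
\end{equation}
Define
\[
\gamma=\sum_{k\ge1}\frac{V_k}{|H_{k-1}|}1_{H_{k-1}}+\frac{V_0}{x_0}D_0
+\sum_{j=1}^p\chi_{I_j}D_{j-1}.
\]
This process is bounded and adapted, and $\int\gamma\,ds=\int z\,dB$. The last two
terms obey the bound in (\ref{one}), because $|V_0|/x_0\le12/\ell$. For
$s\in H_{k-1}$, the factors $1+6\xi_{H_j}$, $j\le k-2$, are independent of one
another and of $\F_s$, and have means at least $4$. Hence
$\E_sx_0\ge4^{k-1}x_k$, and
\[
|\gamma(s)|\le\frac{6x_k}{|H_k||H_{k-1}|}=\frac{12\cdot4^kx_k}{\ell^2}
\le\frac{48}{\ell^2}\,\E_sx_0 .
\]
Together with (\ref{budget}), this proves (\ref{one}).
\end{proof}

\section{Explicit criteria and applications}\label{sec5}

By Theorems \ref{th1} and \ref{th2}, a shift system is admissible exactly when
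(C1) and (C2) hold. In two broad cases (C1) can be read off directly.

\begin{proposition}\label{pro3}
Suppose $\supp\kappa\subset[0,\infty)$.
\begin{itemize}
\item[(a)] If $a\ge0$ on $\supp\nu$, then (C1) holds if and only if the convex
hull of $\supp\mu$ does not meet $(-\infty,0)^2$.
\item[(b)] If $a+b\ge0$ on $\supp\mu$, then (C1) holds if and only if every
$(a,b)\in\supp\nu$ satisfies $a\ge0$ or $a+b\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\tau(t,s)=(1-\theta)t+\theta s$ with $\theta\in[0,1]$. Condition (C1) holds
if
\begin{equation}\label{time}
\tau(\pi\Phi(t,s))\ge\tau(t,s)\quad\text{for all moves $\Phi$ and all }t\le s,
\end{equation}
since $\tau\circ\pi<0$ on $(-\infty,0)^2$. A diagonal or transposed move with
$a\ge0$ satisfies (\ref{time}) for every $\theta$, because both coordinates of
$\pi\Phi(t,s)$ are at least $s$. For sufficiency in (a), choose $\theta$ by
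separation; in (b), take $\theta=1/2$.

Necessity in (a) is Lemma \ref{lem1}(b). In (b), let $(a,b)\in\supp\nu$ with $a<0$
and $a+b<0$. If $b<0$, this move alone is a retrograde walk. If $b\ge0$, making it
twice gives the retrograde walk $(0,0)$, $(a,b)$, $(a+b,a+b)$.
\end{proof}

In the next two examples, the listed arguments are added to $Y(s)$, $Z(t,s)$ and
$Z(s,t)$.

\begin{example}\label{ex1}
Statements (1) and (2) of the introduction follow from Proposition \ref{pro3} and
(C2). For (2), the midpoint of $(-2,1)$ and $(1,-2)$ is $(-\frac12,-\frac12)$.
Admissibility can also be lost under an arbitrarily small change of the shifts.
The pair $Z(t-1,s+2)$, $Z(t+1,s-2-\varepsilon)$ is admissible for $\varepsilon=0$,
and for no $\varepsilon>0$.
\end{example}

In general (C1) is not a convexity condition.

\begin{example}\label{ex2}
Let $a_1,\dots,a_p$ and $R$ be positive integers. We show that the family
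\[
Z(t+a_i,\,s-2a_i)\quad(1\le i\le p),\qquad Z(s-R-\tfrac12,\,t+2R-\tfrac12)
\]
is admissible if and only if $R$ is not a linear combination of the $a_i$ with
nonnegative integer coefficients.

Condition (C2) holds. The nonzero transposed move, followed by direct moves whose
first coordinates sum to $S$, leads from the origin to
\[
\big(S-R-\tfrac12,\ 2(R-S)-\tfrac12\big).
\]
This point lies in $\{t\le s\}$ for $S\le R$. It lies in $(-\infty,0)^2$ exactly
when the integer $S$ equals $R$. So it remains to show that a shortest retrograde
walk has this form.

By Lemma \ref{lem4}, such a walk has no diagonal move, and $x=s-t$ is positive at
its intermediate points. Its first move must therefore be the nonzero transposed
one, after which $2t+s=-\frac32$. All moves keep $x$ in $3\mathbb Z$. Direct moves
preserve $2t+s$, and transposed moves increase it by $x$ or by $x-\frac32$. A
second transposed move would start from $x\ge3$ and would make $2t+s\ge0$ for the
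rest of the walk, which is impossible.

Taking $a_1=3$ and $a_2=5$ gives statement (3) of the introduction.
\end{example}

\begin{remark}
In Example \ref{ex2}, inequality (\ref{time}) fails for every $\theta\in[0,1]$.
The direct moves force $\theta\le1/3$, and then the transposed move from the
origin gives $\tau\le-1/2$. Moreover, deciding whether $R$ is a nonnegative
integer combination of given integers is NP-complete \cite{Lue}. Hence deciding
the admissibility of a finite family of rational shifts is coNP-hard.
\end{remark}

We end with the linear duality for average delays, which is raised in
\cite[Section 6]{YG}. Pointwise delays are treated in \cite{Ham,YG}, and the
computation follows \cite{Yong}.

\begin{example}\label{ex3}
Let $n=m=1$, and let $\lambda$ be a finite nonnegative measure on $[0,K]$. Let
$A_i(t,s,a)$, $i=1,2$, be bounded, measurable, adapted in $s$, and zero unless
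$0\le s\le t\le T$. Suppose $X,\phi\in L^2_{\mathbb F}(0,T;\R)$, with $X=0$ on
$[-K,0)$, satisfy
\begin{align*}
X(t)=\phi(t)&+\int_0^t\!\!\int A_1(t,s,a)X(s-a)\lambda(da)\,ds\\
&+\int_0^t\!\!\int A_2(t,s,a)X(s-a)\lambda(da)\,dW(s).
\end{align*}
Consider
\[
g(Y,Z)(t,s)=\E_s\int\big[A_1(s+a,t+a,a)Y(s+a)+A_2(s+a,t+a,a)Z(s+a,t+a)\big]\lambda(da).
\]
This is a generator for the shift system in which $\kappa$ is $\lambda$ plus a
unit mass at $0$, $\mu=0$, and $\nu$ is the image of $\lambda$ under
$a\mapsto(a,a)$. By Proposition \ref{pro3} and Theorem \ref{th1}, BSVIE (\ref{eq})
has a unique adapted M-solution for each $\varphi$. The M-solution property and
It\^o's isometry give
\[
\E\int_0^TY(X-\phi)\,dt
=\E\iiint\big[A_1(t,s,a)Y(t)+A_2(t,s,a)Z(t,s)\big]X(s-a)\,ds\,dt\,\lambda(da).
\]
After the substitution $(t,s)\mapsto(s+a,t+a)$, the right side becomes
\[
\E\int_0^TX(t)\int_t^Tg(Y,Z)(t,s)\,ds\,dt=\E\int_0^TX(Y-\varphi)\,dt .
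\]
We obtain the duality principle
\[
\E\int_0^T\varphi(t)X(t)dt=\E\int_0^T\phi(t)Y(t)dt ,
\]
with pointwise and average delays allowed in both the drift and the diffusion.
\end{example}

\begin{thebibliography}{99}

\bibitem{CA} H. Coulibaly, A. Aman, Backward stochastic Volterra integral
equations with time delayed generators, arXiv:2110.01764.

\bibitem{DI} \L. Delong, P. Imkeller, Backward stochastic differential equations
with time delayed generators -- results and counterexamples, Ann. Appl. Probab. 20
(2010) 1512--1536.

\bibitem{Ham} Y. Hamaguchi, On the maximum principle for optimal control problems
of stochastic Volterra integral equations with delay, Appl. Math. Optim. 87 (2023)
42.

\bibitem{Haw} S.W. Hawking, The existence of cosmic time functions, Proc. Roy.
Soc. London Ser. A 308 (1969) 433--435.

\bibitem{Lue} G.S. Lueker, Two NP-complete problems in nonnegative integer
programming, Report 178, Computer Science Laboratory, Princeton University, 1975.

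\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic
differential equation, Systems Control Lett. 14 (1990) 55--61.

\bibitem{PY} S. Peng, Z. Yang, Anticipated backward stochastic differential
equations, Ann. Probab. 37 (2009) 877--902.

\bibitem{WYZ} H. Wang, J. Yong, C. Zhou, Backward stochastic differential
equations and backward stochastic Volterra integral equations with anticipating
generators, arXiv:2206.12530.

\bibitem{WS} J. Wen, Y. Shi, Solvability of anticipated backward stochastic
Volterra integral equations, Stat. Probab. Lett. 156 (2020) 108599.

\bibitem{YG} B. Yang, T. Guo, Anticipated backward stochastic Volterra integral
equations and their applications to nonzero-sum stochastic differential games,
arXiv:2501.14263.

\bibitem{Yong} J. Yong, Well-posedness and regularity of backward stochastic
Volterra integral equations, Probab. Theory Related Fields 142 (2008) 21--77.

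\bibitem{ZZ} S. Zheng, G. Zong, BSDEs and SDEs with time-advanced and -delayed
coefficients, arXiv:1701.05106.

\end{thebibliography}

\end{document}
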